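# Using multiple samples to count mixture components

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $M$ samples are drawn, with different mixing weights, from the same $K$ distributions, and that these distributions have disjoint supports in a vocabulary of $n$ words. Lee, Gilad-Bachrach and Caruana showed that two samples are enough to find the supports, a task that needs on the order of $n$ points. We ask how many points are needed only to determine $K$. For every matrix of mixing weights the answer is $n^{\alpha+o(1)}$, where $\alpha<1$ is a rational number that depends on the matrix. One algorithm attains this exponent for all matrices at once. For almost every matrix, $\alpha=1-1/(2d-1)$, where $d$ is the first order at which an associated tensor has a unique nonnegative decomposition. Additional samples therefore lower the exponent, which reaches its minimum of $6/7$ with about $\sqrt{2K}$ samples. Special matrices have exponents outside this sequence: a binary design with five samples has exponent $15/17$.

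## 1 Introduction

The Double Sample Clustering (DSC) algorithm of Lee, Gilad-Bachrach and Caruana [12] is never told the number of clusters. It keeps splitting the space until no classifier can tell the two samples apart, and $K$ appears as the number of leaves. On a vocabulary of $n$ words, finding the clusters takes $\Omega(n)$ points, since a word that has not been seen cannot be placed.

We ask whether the clusters can be counted before they can be found, and how the cost depends on the mixing weights. The answer has three parts.

(a) Every mixing matrix has a rational *counting exponent* below 1. A single algorithm attains it without knowing the matrix.

(b) Although two samples suffice for clustering, further samples make counting polynomially cheaper.

(c) For typical weights, the exponent is decided by the words that repeat a certain fixed number of times. For special weights several repetition counts interact, and new exponents appear.

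### 1.1 Definitions and Notations

The components $\theta_1,\dots,\theta_K$ are distributions on $\{1,\dots,n\}$ with disjoint supports $C_1,\dots,C_K$. There are $M\ge2$ mixtures $D_j=\sum_i\phi_i^j\theta_i$. The *mixing matrix* $\Phi$ has $M$ rows, each summing to 1. We write $\phi_i$ for its $i$'th column, $w_i$ for the sum of that column, and $z_i=\phi_i/w_i$ for the *profile* of cluster $i$. Profiles lie in the probability simplex $\Delta\subset\mathbb R^M$.

A sample of size $N$ consists of $\mathrm{Poisson}(N)$ independent draws. This standard convention does not affect exponents. The counts of the words are then independent. A word $x\in C_i$ occurs $\mathrm{Poisson}(t_xz_{ij})$ times in sample $j$, where $t_x=Nw_i\theta_i(x)$ is its *rate*.

Fix $b>0$. A mixing matrix is *admissible* if all its entries are at least $b$ and its profiles are at least $b$ apart. In particular $K\le1/b$. The assumptions of [12], a gap $g$ and weights at least $b_0$, imply admissibility with $b=gb_0^2$. We take $b$ small enough that admissible matrices with two columns exist.

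All norms are Euclidean. Constants hidden in $O(\cdot)$ and $\lesssim$ may depend on $M,b,\Phi$ and $\epsilon$, but not on $n$, $N$ or the components.

**Definition 1.** A *counting rule* receives the $M$ samples and either returns an integer or abstains. It is *sound* if, on every model with an admissible matrix, it returns a wrong number of clusters with probability at most $1/10$. It *counts* $\Phi$ if, on every model with matrix $\Phi$, it returns $K$ with probability at least $9/10$.

Abstention lets us measure the difficulty of each matrix separately. A sound rule can be trusted on every admissible model, and we ask how soon it can commit itself on $\Phi$.

### 1.2 Examples

Consider DNA fragments collected at several sites. Long fragments are essentially specific to one species, and the species have different abundances at different sites. One would like to know the number of species while most fragments are still unseen. The same situation arises with a few large corpora that mix topics with disjoint vocabularies.

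For seven clusters and typical weights, our results give the exponent $26/27$ with two sites, $10/11$ with three, and $6/7$ with five or more. Table 1 lists other cases. All proofs are given in the supplementary material.

| Mixing matrix ($K\ge2$) | Counting exponent |
|---|---|
| Two samples, any weights | $1-1/(4K-1)$ |
| $M$ fixed, almost all weights | $1-\Theta\big(K^{-1/(M-1)}\big)$ |
| $\binom M2\ge K$, almost all weights | $6/7$ |
| Binary design, $K=15$, $M=5$ | $15/17$ |
| Binary design, $K=31$, $M=6$ | $28/31$ |

*Table 1: Counting exponents, for sufficiently small $b$.*

### 1.3 Comparison to prior art

Deciding whether $K=1$ from two samples is a case of closeness testing, which takes $\Theta(n^{2/3})$ points [3, 5, 17]. For larger $K$, the general published tools that we know of estimate $L_1$ distances or joint histograms [11, 14, 16]. They operate at about $n/\log n$ points. Levi, Ron and Rubinfeld [13] test whether a collection of distributions is clusterable, but their tester chooses which distribution to sample. Here that would mean requesting more copies of a given word. Gassiat and Naulet [9] estimate the order of a Gaussian mixture, where the difficulty comes from small separation rather than rare words.

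The closest result is that of Canonne, Diakonikolas, Kane and Stewart [4], who obtain $n^{6/7}$ for testing conditional independence by estimating a quartic polynomial. From that work and from [3, 17] we take the plan of our lower bounds. Moments are matched on rare words, frequent words add noise, and the resulting counts are compared by Poisson approximation. The principle that one extremal problem can give both bounds is due to Donoho and Liu [7].

Our order $d$ is the order at which a mixture is *determined* in the sense of Vandermeulen and Scott [18]. They prove $d\le2K$, and $d\le4$ for linearly independent columns. In their setting, groups of observations from one component are given. In ours, groups arise only when a word happens to repeat. The algebra of a cube with one vertex removed, used in Section 4, goes back to Alon and Füredi [1].

With two samples the profiles lie on a line, and classical one-variable moment arguments apply. Our main results concern arbitrary configurations of profiles. They rest on a reduction of the statistical problem to a program of fixed dimension, and on a flow argument showing that typical unique decompositions are stable.

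## 2 Repeated words and the Multi Sample Counting (MSC) algorithm

If a word of cluster $i$ is seen $\ell$ times, the samples in which it occurs are $\ell$ independent draws from $z_i$. Such words let us estimate a tensor $\sum_i\mu_{i,\ell}z_i^{\otimes\ell}$, where $\mu_{i,\ell}$ measures how often the words of cluster $i$ repeat. These coefficients are unknown and may differ by powers of $n$. It turns out that, apart from their initial values, only their monotonicity and log-convexity matter.

Let $L=4\lfloor1/b\rfloor$, let $0<N\le n$, and write $\lambda=N/n$.

**Definition 2.** A *schedule* for $\Phi$ at $(n,N)$ is an array of positive numbers $\mu_{i,\ell}$, for $1\le i\le K$ and $0\le\ell\le L$, such that
$$\mu_{i,0}=(M+1)n,\qquad \mu_{i,1}=Nw_i,$$
and each sequence $(\mu_{i,\ell})_\ell$ is nonincreasing and log-convex. In a *rough schedule* the two equalities hold, and each sequence is within a constant factor of a nonincreasing log-convex one. We put
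$$T_\ell=\sum_i\mu_{i,\ell}\,z_i^{\otimes\ell},\qquad W_\ell=\sum_i\mu_{i,\ell}.$$

Primed symbols refer to a second matrix and its schedule. Every schedule satisfies
$$\mu_{i,\ell}\gtrsim N\lambda^{\ell-1},\qquad W_\ell\le MN\qquad(1\le\ell\le L).\tag{1}$$

MSC estimates the tensors and answers when all explanations of them have the same number of clusters.

---

**Algorithm 1: Multi Sample Counting (MSC)**

**Inputs:** The numbers $n$, $b$ and $N\le n$, and $M$ samples of size $LN$.

**Outputs:** A number of clusters, or "abstain".

**Algorithm:**

1. Split the data at random into $L$ batches. Let $X_x^k\in\mathbb N^M$ be the vector of counts of word $x$ in batch $k$. Let $\hat z_x^k$ be this vector normalized to sum to 1, or $0$ if the word is absent.
2. For $2\le\ell\le L$, compute $\hat T_\ell=\sum_xX_x^1\otimes\hat z_x^2\otimes\dots\otimes\hat z_x^\ell$.
3. Let $\Gamma=40L^32^L$. Call an admissible matrix $\Phi'$ *plausible* if it has a schedule with $\|\hat T_\ell-T'_\ell\|^2\le\Gamma W'_\ell$ for all $2\le\ell\le L$.
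4. If plausible matrices exist and all have the same number of columns, return that number. Otherwise abstain.

---

Schedules are only a relaxation of the possible word frequencies, so MSC might seem too cautious. The next lemma shows that any two schedules that confuse it can be turned into two models that confuse every rule.

**Lemma 1.** Fix $\epsilon>0$. For each $n$, let $\Phi,\Phi'$ be admissible matrices with rough schedules at $(n,N_0)$ such that
$$\|T_\ell-T'_\ell\|^2\lesssim W_\ell+W'_\ell\qquad(2\le\ell\le L).$$
Then there are models with matrices $\Phi$ and $\Phi'$ whose samples of size $n^{-\epsilon}N_0$, after a uniformly random renaming of the words, are at total variation distance $o(1)$.

**Theorem 1 (MSC Analysis).** Every admissible $\Phi$ has a rational exponent $\alpha(\Phi)\in[0,1)$ such that the following holds for large $n$.

1. MSC is sound and uses $O(N+1)$ arithmetic and hashing operations in expectation.
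2. For some constant $C$, MSC counts $\Phi$ whenever $Cn^{\alpha(\Phi)}\le N\le n$.
3. For each fixed $\epsilon>0$, no sound rule counts $\Phi$ from samples of size $n^{\alpha(\Phi)-\epsilon}$, even if it is designed for $\Phi$.

The exponent may depend on $b$. The values computed below hold for all $b$ that are sufficiently small in terms of $\Phi$.

Counting can be polynomially easier than estimating the weights. Suppose that $\Phi$ has rank less than $K$, as it does when $M<K$, and choose $a\ne0$ with $\sum_ia_iz_i=0$. For a small constant $c$, the columns $(w_i+ca_i)z_i$ form another mixing matrix with the same profiles. Apply Lemma 1 with $N_0=n$ and $\mu_{i,\ell}=\mu'_{i,\ell}=n$ for $\ell\ge2$. It shows that telling these two matrices apart takes $n^{1-o(1)}$ points.

## 3 Typical mixing weights

New clusters can hide at order $\ell$ if their contribution to $T_\ell$ can be cancelled by changing the old clusters. There are two ways to change an old cluster: reweigh it, or move its profile slightly. Write
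$$\partial_p(h)=\tfrac{d}{dt}(p+th)^{\otimes\ell}\big|_{t=0}.$$

**Definition 3.** Let $P$ be a positive matrix with pairwise non-proportional columns $p_i$. A *relation of order $\ell$* is an identity
$$\sum_i\partial_{p_i}(h_i)+\sum_ky_k^{\otimes\ell}=0,\tag{2}$$
where $h_i\in\mathbb R^M$ and the $y_k$ are nonzero nonnegative vectors, none proportional to a column. It is *trivial* if all $h_i$ vanish and there is no $y_k$.

The matrix is *$\ell$-rigid* if every relation is trivial. It is *$\ell$-determined* if every relation in which each $h_i$ is a multiple of $p_i$ is trivial. We denote by $d(P)$ the least $\ell$ for which $P$ is $\ell$-determined.

Equivalently, $P$ is $\ell$-determined when $\sum_ip_i^{\otimes\ell}$ has no other expression as a sum of $\ell$'th powers of nonnegative vectors, once proportional terms are merged. Always $d(P)\ge2$.

**Lemma 2.** Let $2\le\ell\le2K$.

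1. If $\Phi$ is $\ell$-rigid, then $\alpha(\Phi)\le1-1/(2\ell-1)$.
2. Suppose that
$$\sum_kc_ky_k^{\otimes(\ell-1)}=\sum_ia_iz_i^{\otimes(\ell-1)},\tag{3}$$
where the left sum is nonempty, $c_k>0$, and the $y_k$ are distinct interior points of $\Delta$ that are not profiles. Then $\alpha(\Phi)\ge1-1/(2\ell-1)$.

The two conditions are not complementary, since only the first one accounts for moving the old profiles. For almost every matrix this makes no difference.

**Theorem 2.**

1. Every $\Phi$ with $K\ge2$ satisfies $6/7\le\alpha(\Phi)\le1-1/(4K-1)$. The upper bound is attained when the profiles are collinear, in particular when $M=2$.
2. For Lebesgue almost every $M\times K$ mixing matrix,
$$\alpha(\Phi)=1-\frac1{2d(\Phi)-1}.$$
3. For almost every such matrix, $\binom{d(\Phi)+M-1}{M-1}>KM$. Moreover, $d(\Phi)\le2s$ whenever $K\le\binom{s+M-1}{M-1}-M$.

For fixed $M$ this gives $d(\Phi)=\Theta(K^{1/(M-1)})$. Taking $s=2$ gives the exponent $6/7$ as soon as $\binom M2\ge K\ge2$, and by part 1 no fixed number of samples does better.

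## 4 A design with an atypical exponent

A natural way to tell many clusters apart with few samples is to give each cluster a binary code, and to let sample $j$ favor the clusters whose $j$'th bit is 1. Index $K=2^m-1$ clusters by the nonzero $u\in\{0,1\}^m$. Put $M=m+1$ and $\bar u=2^{m-1}/K$. The *binary design* is
$$\phi_u^j=\frac1K\Big(1+\frac{u_j-\bar u}{m}\Big)\quad(j\le m),\qquad
\phi_u^{m+1}=\frac1K\Big(1-\sum_{j\le m}\frac{u_j-\bar u}{m}\Big).$$

Its profiles are an affine image of a cube with one vertex missing. An extra cluster at that vertex can be hidden below order $m$ by reweighing. At order $m$ it can be hidden only by moving the other profiles, and this leaves traces at orders $4$ and $m+1$. The exponent comes from balancing the three orders.

**Theorem 3.** For $m\ge4$, the binary design has
$$\alpha(\Phi)=\frac{(m-1)(2m-3)}{2m^2-4m+1}.$$

This value lies strictly between $1-1/(2m-1)$ and $1-1/(2m+1)$. Hence "almost every" cannot be removed from Theorem 2, and infinitely many exponents fall outside the sequence $2/3,4/5,6/7,\dots$. For $m=4$ the design also beats typical weights of the same size: its exponent is $15/17$, while Theorem 2 gives at least $8/9$ for almost every $5\times15$ matrix.

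## 5 Conclusions

Clusters shared by several samples can be counted from polynomially less data than is needed to find them. We characterized the exponent for every mixing matrix and showed that it typically improves as samples are added.

The results are asymptotic in the vocabulary size. The constants in MSC grow quickly with $M$ and $1/b$, and the lower bound loses a factor $n^{o(1)}$. We do not know which rational numbers occur as counting exponents.

## A Supplementary Material

We use four known facts.

* **(F1) Gaussian quadrature [15].** Given $\gamma_0,\dots,\gamma_{2r+1}$, let $H_0=(\gamma_{j+k})$ and $H_1=(\gamma_{j+k+1})$, for $0\le j,k\le r$. If $H_0\succ0$ and $0\prec H_1\preceq BH_0$, then the $\gamma_\ell$ are the moments of a positive measure with $r+1$ atoms in $(0,B]$.
* **(F2) Poisson approximation [2].** The laws $\mathrm{Bin}(k,p)$ and $\mathrm{Poisson}(kp)$ are within $p$ in total variation.
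* **(F3) Semialgebraic geometry [8, 10].** Sets defined from polynomial inequalities with real quantifiers are semialgebraic. A semialgebraic set with empty interior is null, and so is the boundary of any semialgebraic set. A semialgebraic family of nonempty sets over an open set has a selection that is $C^1$ on a smaller open set. A positive semialgebraic function of a real variable $n$ is asymptotic to $cn^\alpha$, with $c>0$ and $\alpha\in\mathbb Q$.
* **(F4) Trisecant lemma [6].** Let $V\subset\mathbb P^r$ be an irreducible complex variety contained in no hyperplane. If $K+\dim V\le r$, the span of $K$ general points of $V$ meets $V$ only in those points.

We also use repeatedly that a polynomial of degree at most $\ell$ on $\Delta$ is a linear function of $z^{\otimes\ell}$, because the coordinates of $z$ sum to 1.

### A.1 Proof of Lemma 1

We first show that orders above $L$ carry no further information.

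**Lemma 3.** Let $Z,Z'$ be the profile sets of two admissible matrices, and let $\omega$ be a signed measure on $Z\cup Z'$. If $f$ is bounded by 1 and 1-Lipschitz on $\Delta$, then
$$\Big|\int f\,d\omega\Big|\lesssim\Big\|\int z^{\otimes L}d\omega\Big\|,$$
with a constant that depends only on $M$ and $b$.

*Proof.* Pair $z\in Z$ with $z'\in Z'$ when $\|z-z'\|<b/2$. No point has two partners. So $Z\cup Z'$ splits into groups of one or two points, and different groups are at least $b/2$ apart.

For a group $G$, let $q_G(z)=\prod_{y\in(Z\cup Z')\setminus G}\|z-y\|^2$. This polynomial is bounded below on $G$ and has a bounded Lipschitz constant. Hence some affine function $a_G$ with bounded coefficients equals $f/q_G$ on $G$. The polynomial $\sum_Ga_Gq_G$ has bounded coefficients and degree at most $L$, and it equals $f$ on $Z\cup Z'$. ∎

*Proof of Lemma 1.* Put $\eta=n^{-\epsilon}$. Fix an integer $r\ge\max(L,1/\epsilon)$ and let $R=2r+1$. Extend both schedules by setting $\mu_{i,\ell}=\mu_{i,L}$ for $L<\ell\le R$. Each sequence remains within a constant factor of a nonincreasing log-convex one.

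Write $\bar W_\ell=W_\ell+W'_\ell$. Lemma 3, applied to monomials, gives $\|T_\ell-T'_\ell\|\lesssim\|T_L-T'_L\|$ for $L<\ell\le R$. Also $T_1=T'_1=N_0\mathbf 1$. Therefore
$$\|T_\ell-T'_\ell\|^2\lesssim\bar W_\ell\qquad(1\le\ell\le R).\tag{4}$$

*Step 1: choosing the rates.* For each cluster of either matrix, put
$$\gamma_\ell=A^{\ell^2-1}\eta^\ell\mu_{i,\ell}\qquad(0\le\ell\le R),$$
where $A$ is a large constant, the same for all clusters. For $e\in\{0,1\}$, approximate log-convexity gives
$$\frac{\gamma_{j+k+e}}{\sqrt{\gamma_{2j+e}\,\gamma_{2k+e}}}\le CA^{-(j-k)^2},$$
with $C$ independent of $A$. For large $A$, each of $H_0$ and $H_1$ therefore lies between one half and twice its diagonal in the semidefinite order.

Since $\gamma_{2j+1}\lesssim\eta\gamma_{2j}$, (F1) gives a measure $\nu_i$ with moments $\gamma_\ell$ and with $r+1$ atoms in $(0,O(\eta)]$. Its first moment is exactly $\eta N_0w_i$. Its total mass is $(M+1)n/A$, which is at most $bn/2$ for large $A$.

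*Step 2: choosing the words.* For an atom of $\nu_i$ at $t$ with mass $k$, create $\lfloor k\rfloor$ words of rate $t$ and one word of rate $(k-\lfloor k\rfloor)t$. Each cluster uses at most $bn$ words, so the vocabulary is large enough. The rates of cluster $i$ sum to $\eta N_0w_i$. They therefore define a model with exactly the prescribed mixing matrix, at sample size $\eta N_0$.

The *fingerprint* of the data records, for each nonzero $a\in\mathbb N^M$, the number of words with count vector $a$. After random renaming, the law of the data given the fingerprint does not depend on the model. It suffices to compare the two fingerprints.

By (F2), the number of observed words from each atom is within $O(\eta)$ of $\mathrm{Poisson}(k(1-e^{-t}))$ in total variation. The leftover word is observed with probability $O(\eta)$, and the other observed words have i.i.d. count vectors. There are $O(1)$ atoms. Hence the fingerprint is within $O(\eta)$ of a family of independent Poisson variables with means
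$$\Lambda_a=\frac1{a!}\sum_iz_i^a\int e^{-t}t^{|a|}\,d\nu_i(t),$$
where $|a|=\sum_ja_j$.

*Step 3: comparing the means.* The total of $\Lambda_a+\Lambda'_a$ over $|a|>r$ is at most the sum of the $(r+1)$'st moments. This is $O(\eta^{r+1}n)=O(\eta)$, so these entries may be ignored.

Let $|a|=\ell\le r$. Expand $e^{-t}t^\ell$ in the powers $t^\ell,\dots,t^{R-1}$, with remainder $O(t^R)$. The power $t^k$ contributes to $\Lambda_a-\Lambda'_a$ a bounded linear function of $\eta^k(T_k-T'_k)$. For $k\ge\ell$ we have $\bar W_k\lesssim\bar W_\ell\lesssim n$. Using (4) and $\eta^r\le1/n$, we obtain
$$|\Lambda_a-\Lambda'_a|\lesssim\eta^\ell\sqrt{\bar W_\ell}+\eta^R\bar W_\ell\lesssim\eta^\ell\sqrt{\bar W_\ell}.$$
Every coordinate of a profile is at least $b/M$, so $\Lambda_a+\Lambda'_a\gtrsim\eta^\ell\bar W_\ell$. Therefore
$$\sum_{1\le|a|\le r}\Big(\sqrt{\Lambda_a}-\sqrt{\Lambda'_a}\Big)^2\le\sum_{1\le|a|\le r}\frac{(\Lambda_a-\Lambda'_a)^2}{\Lambda_a+\Lambda'_a}\lesssim\eta.$$
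If $H$ denotes the left side, the Hellinger affinity of the two Poisson families is $e^{-H/2}$. It tends to 1. ∎

### A.2 Proof of the MSC Analysis theorem

*Part 1.* Let $t_x$ be the rates within one batch, and put $\psi_\ell(t)=t(1-e^{-t})^{\ell-1}$. For $x\in C_i$ we have $\mathbb EX_x^1=t_xz_i$ and $\mathbb E\hat z_x^k=(1-e^{-t_x})z_i$. The batches are independent, so $\mathbb E\hat T_\ell=T_\ell$ with
$$\mu_{i,\ell}=\sum_{x\in C_i}\psi_\ell(t_x).$$
For $\ell\ge0$ this sequence is nonincreasing, and it is log-convex by the Cauchy–Schwarz inequality. Its term at $\ell=1$ is $Nw_i$. Since $\psi_0(t)\le1+t$, its term at $\ell=0$ is at most $(M+1)n$. Raising that term to $(M+1)n$ gives a schedule.

Consider the summand of $\hat T_\ell$ for a word with rate $t$ and profile $z$. If $t\le1$, its expected squared norm is at most $(t+t^2)(1-e^{-t})^{\ell-1}\le2\psi_\ell(t)$.

If $t>1$, its distance from $tz^{\otimes\ell}$ is at most $\|X^1-tz\|+t\sum_{k=2}^\ell\|\hat z^k-z\|$. Here
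$$\mathbb E\|X^1-tz\|^2=t,\qquad\mathbb E\|\hat z^k-z\|^2\le\mathbb E\frac2{1+|X^k|}\le\frac2t.$$
So its variance is at most $2\ell^2t\le2^{\ell+1}\ell^2\psi_\ell(t)$.

Summing over the independent words gives $\mathbb E\|\hat T_\ell-T_\ell\|^2\le2^{L+1}L^2W_\ell$. By Markov's inequality, the true schedule passes step 3 with probability at least $19/20$. On this event MSC cannot return a wrong number.

The first two steps take linear time. The last two evaluate a fixed semialgebraic function of $n$, $N$ and the $\hat T_\ell$, which takes $O(1)$ arithmetic operations.

*The exponent.* For real $0<N\le n$, define
$$F(n,N)=\inf\ \max_{2\le\ell\le L}\frac{\|T_\ell-T'_\ell\|^2}{W_\ell+W'_\ell}.$$
The infimum runs over schedules for $\Phi$, admissible $\Phi'$ with $K'\ne K$, and schedules for $\Phi'$. For $\eta\le1$, multiplying the $\ell$'th terms by $\eta^\ell$ turns a schedule at $(n,N)$ into one at $(n,\eta N)$. Hence
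$$F(n,\eta N)\le\eta^2F(n,N).\tag{5}$$

Let $N^*(n)=\sup\{N\le n:F(n,N)\le1\}$. Since $F\le2MN$, we have $N^*\ge1/(2M)$. There are finitely many values of $K'$, so $N^*$ is semialgebraic. By (F3), $N^*(n)\sim cn^\alpha$ with $\alpha\ge0$ rational. This defines $\alpha(\Phi)$.

When $K'\ne K$, some profile has no partner in the proof of Lemma 3. Applying that lemma to a bump function around it, and using (1), gives $\|T_L-T'_L\|\gtrsim N\lambda^{L-1}$. Thus $F\gtrsim N\lambda^{2L-2}$, and $\alpha<1$.

*Part 2.* Let $4\sqrt\Gamma N^*\le N\le n$. Since $F(n,2N^*)>1$, (5) gives $F(n,N)>4\Gamma$. Suppose that the true schedule passes step 3. Any other schedule that passes satisfies $\|T_\ell-T'_\ell\|^2\le2\Gamma(W_\ell+W'_\ell)$ for all $\ell$. It must therefore have $K'=K$, and MSC returns $K$.

*Part 3.* By (5), $F(n,N^*/2)\le1$. Apply Lemma 1 with $N_0=N^*/2$ and with $\epsilon/2$ in place of $\epsilon$, and thin the samples to size $n^{\alpha-\epsilon}$. A sound rule that counts $\Phi$ would return $K$ with probability at least $9/10$ on the first randomly renamed model and at most $1/10$ on the second. This contradicts their distance being $o(1)$. ∎

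We record the form in which the theorem is used below.

**Lemma 4.** Let $s>0$. All pairs below consist of $\Phi$ and an admissible $\Phi'$ with $K'\ne K$, and $\ell$ ranges over $2,\dots,L$.

1. If all pairs of schedules satisfy $\max_\ell\|T_\ell-T'_\ell\|\gtrsim N\lambda^s$, then $\alpha\le2s/(2s+1)$.
2. If at $N=n^{2s/(2s+1)}$ some pair of rough schedules satisfies $W_\ell\gtrsim N$ and $\|T_\ell-T'_\ell\|\lesssim N\lambda^s$ for all $\ell$, then $\alpha\ge2s/(2s+1)$.

*Proof.* In the first case, (1) gives $F\gtrsim N\lambda^{2s}$. In the second case $N\lambda^{2s}=1$, so Lemma 1 applies. A smaller $\alpha$ would then contradict parts 1 and 2 of Theorem 1. ∎

### A.3 Proof of Lemma 2

*Part 1.* Let $\tau$ be the smallest coefficient of order $\ell$ in the two schedules. By (1) and Lemma 4, it suffices to show that $\|T_\ell-T'_\ell\|\gtrsim\tau$ whenever $K'\ne K$. We drop the index $\ell$ from the coefficients.

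Suppose that $\|T_\ell-T'_\ell\|/\tau\to0$ along a sequence. Pass to a subsequence on which $K'$ is constant and the profiles of $\Phi'$ converge. Their limits are at least $b$ apart.

If one of them converges to $z_i$, call it $z'_i$ and call its coefficient $\mu'_i$. Otherwise put $z'_i=z_i$ and $\mu'_i=0$. The remaining profiles have coefficients $c_k$ and limits $y_k$ that are not profiles of $\Phi$. Let
$$Q=\sum_i\big(|\mu'_i-\mu_i|+\mu'_i\|z'_i-z_i\|\big)+\sum_kc_k.$$
Since $K'\ne K$, some cluster is unmatched, so $Q\ge\tau$. Taylor expansion gives
$$T'_\ell-T_\ell=\sum_i\partial_{z_i}(h_i)+\sum_kc_ky_k^{\otimes\ell}+o(Q),\qquad h_i=\frac{\mu'_i-\mu_i}{\ell}\,z_i+\mu'_i(z'_i-z_i).$$

The coordinates of $z'_i-z_i$ sum to 0 and those of $z_i$ sum to 1. Hence $\sum_i\|h_i\|+\sum_kc_k$ is within constant factors of $Q$. Divide by $Q$ and pass to a convergent subsequence. After rescaling the vectors, the limit is a nontrivial relation (2), a contradiction.

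*Part 2.* Summing over tensor indices shows that (3) also holds at every lower order. For a small constant $c>0$, let $\Phi'$ have the columns $(w_i-ca_i)z_i$ and $cc_ky_k$. By (3) at order 1, its rows sum to 1. It has more than $K$ columns and is admissible for small $b$.

For $j\ge2$, take
$$\mu_{i,j}=N,\qquad\mu'_{i,j}=N(1-ca_i\lambda^{j-1}),$$
and give the new cluster $y_k$ the coefficient $Ncc_k\lambda^{j-1}$. These are rough schedules with $W_j\ge N$. The difference $T'_j-T_j$ vanishes for $j<\ell$ and is $O(N\lambda^{\ell-1})$ for $j\ge\ell$. Apply Lemma 4 with $s=\ell-1$. ∎

### A.4 Proof of Theorem 2

Pairing (2) with a form $f$ of degree $\ell$ gives
$$\sum_i\nabla f(p_i)\cdot h_i+\sum_kf(y_k)=0.$$

*Part 1.* We show that every $\Phi$ is $2K$-rigid. Let $q_i(y)=\|y-(\sum_jy_j)z_i\|^2$. The form $\prod_iq_i$ has zero gradient at every column and is positive on every other nonnegative ray. So a relation of order $2K$ contains no $y_k$.

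Next take $f=q\prod_{k\ne i}q_k$, where $q$ is an arbitrary quadratic form. Its gradient vanishes at the other columns and is arbitrary at $\phi_i$. Hence $h_i=0$. Lemma 2 gives the upper bound, and we also get $d(\Phi)\le2K$.

Now suppose that $k$ profiles lie on a line. Choose $k+1$ points of this line that interlace them, are interior to $\Delta$, and are not profiles. The divided difference on these $2k+1$ points annihilates polynomials of degree below $2k$. Its coefficients alternate in sign, so it is an identity (3) with $\ell=2k$. The cases $k=2$ and $k=K$ give the two lower bounds.

For part 2 we need to pass from uniqueness to rigidity.

**Lemma 5.** For each $\ell$, the positive $M\times K$ matrices that are $\ell$-determined but not $\ell$-rigid form a null set.

*Proof.* By Carathéodory's theorem, a nontrivial relation can be taken to have at most $M^\ell$ vectors $y_k$. So the set is semialgebraic, and it suffices to show that it has empty interior.

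Suppose not. By (F3), on an open subset we can choose nontrivial relations whose vectors $h_i(P)$ and $y_k(P)$ are constant in number and $C^1$ in $P$. Solve the differential equation $\dot p_i=h_i(P)$ from a point $P(0)$ of this subset. Integrating (2) gives, for small $t>0$,
$$\sum_ip_i(0)^{\otimes\ell}=\sum_ip_i(t)^{\otimes\ell}+\int_0^t\sum_ky_k(P(v))^{\otimes\ell}\,dv.$$

If there is some $y_k$, Carathéodory's theorem writes the integral as a nonempty finite sum of powers. For small $t$, their directions differ from those of the columns of $P(0)$. If there is no $y_k$, then some $h_i$ is nonzero, so $P(t)$ is close to $P(0)$ but different from it. In both cases we have a second nonnegative decomposition. This contradicts $P(0)$ being $\ell$-determined. ∎

*Part 2.* Call a positive matrix with pairwise non-proportional columns *good* if, for every $\ell$:

* it is outside the null set of Lemma 5;
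* it is not on the boundary of the set of $\ell$-determined matrices;
* the tensors $p_i^{\otimes\ell}$ are independent or span all symmetric tensors.

Almost every positive matrix is good. Goodness is unchanged when the rows are multiplied by positive numbers. By Fubini's theorem, almost every mixing matrix is therefore good.

Let $\Phi$ be good and let $d=d(\Phi)$. Then $\Phi$ is $d$-rigid, and Lemma 2 gives the upper bound. For the lower bound we need an identity (3) with $\ell=d$. If the $\phi_i^{\otimes(d-1)}$ span all symmetric tensors, any interior point that is not a profile provides one.

Otherwise these tensors are independent. Let $E=I+c\mathbf 1\mathbf 1^{\mathsf T}$ with $c>0$ small. The matrix $E^{-1}\Phi$ is positive and, by goodness, is not $(d-1)$-determined. Apply $E^{\otimes(d-1)}$ to a relation that shows this. We obtain a nontrivial relation for $\Phi$ in which each $h_i$ is a multiple of $\phi_i$ and each new vector $Ey_k$ is strictly positive. By independence there is at least one new vector. Normalizing these vectors gives (3).

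*Part 3.* For good $\Phi$, rigidity implies that the map $(h_i)\mapsto\sum_i\partial_{\phi_i}(h_i)$, from $\mathbb R^{KM}$ to the symmetric tensors of order $d$, is injective and not surjective. Comparing dimensions gives the first inequality.

Now let $K\le\binom{s+M-1}{M-1}-M$. Apply (F4) to the Veronese variety $\{y^{\otimes s}\}$, which has projective dimension $M-1$. For almost every matrix, the forms of degree $s$ that vanish at the columns have no other common projective zero. This property is also unchanged by rescaling rows, so it holds for almost every mixing matrix.

The sum of the squares of a real basis of these forms excludes every $y_k$ from a relation of order $2s$. For a good matrix the tensors $\phi_i^{\otimes2s}$ are independent, since there are too few of them to span. Hence $\Phi$ is $2s$-determined. ∎

### A.5 Proof of Theorem 3

Use affine coordinates $\xi\in\mathbb R^m$ on $\Delta$ in which cluster $u$ has profile $u$. The whole cube lies in the interior of $\Delta$. Put
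$$s=\frac{(m-1)(2m-3)}{2m-4},$$
so that $m-1<s<m$. The claimed exponent is $2s/(2s+1)$, and we verify both parts of Lemma 4. Throughout, all coefficients $\mu,\mu'$ are divided by $N$.

*Upper bound.* Let $\sigma=\max_\ell\|T_\ell-T'_\ell\|/N$. We must show $\sigma\gtrsim\lambda^s$, so we may assume $\sigma\le c\lambda^3$ for a small constant $c$.

Write each profile of $\Phi'$ as $u+h$, where $u$ is a nearest vertex of the cube. Testing at order 4 with $\sum_j\xi_j^2(1-\xi_j)^2$ gives $\mu'_4\|h\|^2\lesssim\sigma$ for each of them. By (1), $\|h\|^2\lesssim c$. Admissibility then allows at most one profile per vertex.

We may therefore index the coefficients by vertices. Put $\mu_{0,\ell}=0$, and put $\mu'_{u,\ell}=0$ and $h_u=0$ at vertices that $\Phi'$ does not occupy. By monotonicity,
$$\sum_u\mu'_{u,\ell}\|h_u\|^2\lesssim\sigma\qquad(\ell\ge4).\tag{6}$$

Let $E_\ell=\sum_u\mu'_{u,\ell}\|h_u\|$, and let $\chi_v$ be the multilinear indicator of the vertex $v$. Testing with $\chi_v$ gives
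$$|\mu'_{v,\ell}-\mu_{v,\ell}|\lesssim\sigma+E_\ell\qquad(\ell=m,\ m+1).\tag{7}$$

For $u\ne0$, the polynomial $\chi_u-(-1)^{|u|}\chi_0$ has degree at most $m-1$, because the top terms cancel. Its product with $\xi_j(\xi_j-1)$ vanishes at every vertex. The gradient of this product is $\pm e_j$ at $u$ and at $0$, and is zero at the other vertices. Testing with it at order $m+1$, and using (6) for the Taylor remainders, gives
$$\mu'_{u,m+1}\,|h_{u,j}|\lesssim\sigma+\mu'_{0,m+1}\|h_0\|.$$
Sum over $u$ and $j$, and apply (7) with $v=0$. This gives $E_{m+1}\lesssim\sigma+\|h_0\|(\sigma+E_{m+1})$. For small $c$ we conclude that $E_{m+1}\lesssim\sigma$.

Let $\beta=1/(2m-3)$, so that $m=(1-2\beta)(m+1)+4\beta+\beta$. Log-convexity gives
$$\mu'_{u,m}\|h_u\|\le\big(\mu'_{u,m+1}\|h_u\|\big)^{1-2\beta}\big(\mu'_{u,4}\|h_u\|^2\big)^{\beta}\big(\mu'_{u,1}\big)^{\beta}\lesssim\sigma^{1-\beta}.$$
Since $K'\ne K$, some vertex is occupied by exactly one of the two matrices. At that vertex, (1) and (7) give $\lambda^{m-1}\lesssim\sigma+E_m\lesssim\sigma^{1-\beta}$. As $s=(m-1)/(1-\beta)$, this is $\sigma\gtrsim\lambda^s$.

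*Lower bound.* Define
$$\rho_0(f)=\sum_u(-1)^{|u|}f(u),\qquad\rho_1(f)=\sum_{u:\,u_1=1}(-1)^{|u|}\frac{\partial f}{\partial\xi_1}(u).$$
On polynomials of degree at most $m$, both equal $(-1)^m$ times the coefficient of $\xi_1\cdots\xi_m$. In particular, both vanish below degree $m$.

Fix $u^*=e_2$. For scalars $g_u$ and vectors $h_u$ with $h_{u^*}=0$, let
$$\omega(f)=\sum_{u\ne0}\big[(1+g_u)f(u+h_u)-f(u)\big].$$
We claim that the map sending $(g,h)$ to the restriction of $\omega$ to polynomials of degree at most 3 is a submersion at $0$.

Otherwise some nonzero $f$ of degree at most 3 vanishes at all vertices except possibly $0$, and its gradient vanishes at all vertices except possibly $0$ and $u^*$. A polynomial of degree $k$ that is nonzero somewhere on $\{0,1\}^m$ is nonzero at $2^{m-k}$ or more vertices. Since $m\ge4$, both $f$ and $\nabla f$ vanish at every vertex. Hence $f=\sum_j\xi_j(\xi_j-1)A_j$ with $A_j$ affine. At a vertex, $\partial f/\partial\xi_j=\pm A_j$. So every $A_j$ is zero, which proves the claim.

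The direction given by $g=0$ and $h_u=-(-1)^{|u|}u_1e_1$ has differential $-\rho_1$, which vanishes up to degree 3. By the implicit function theorem, for small $\delta$ there are $g,h=O(\delta)$ such that
$$\omega(f)=0\ \text{ if }\deg f\le3,\qquad\omega(f)=-\delta\rho_1(f)+O(\delta^2)\ \text{ for each fixed polynomial }f.$$

Take $N=n^{2s/(2s+1)}$, $\kappa=\lambda^{(m-1)/(2m-4)}$ and $\delta=\kappa^{m-3}$. Then $\lambda=o(\kappa)$, and
$$\kappa^{m-1}\delta=\lambda^{m-1},\qquad\kappa^3\delta^2=\kappa^m\delta=\lambda^s.$$

Let $\Phi'$ have the $2^m$ profiles $0$ and $u+h_u$, for $u\ne0$. The center of $\Delta$ has coordinates $\bar u\mathbf 1$, an interior point of the cube. It is therefore a convex combination of these profiles with weights bounded below. So such a $\Phi'$ exists and is admissible for a small fixed $b$.

For $\ell\ge2$ and $u\ne0$, set
$$\mu_{u,\ell}=\kappa^{\ell-1}-(-1)^{|u|}\lambda^{\ell-1}+\mathbb I_{u=u^*},\qquad
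\mu'_{u,\ell}=(1+g_u)\kappa^{\ell-1}+\mathbb I_{u=u^*},\qquad
\mu'_{0,\ell}=\lambda^{\ell-1}.$$
These are rough schedules, and the cluster $u^*$ ensures $W_\ell\ge N$. On polynomials of degree at most $\ell$, the difference $(T'_\ell-T_\ell)/N$ acts as
$$\kappa^{\ell-1}\omega+\lambda^{\ell-1}\rho_0.$$
There are four cases.

* For $\ell\le3$, both terms vanish.
* For $4\le\ell<m$, both $\rho_0$ and $\rho_1$ vanish, leaving $O(\kappa^3\delta^2)$.
* For $\ell=m$, the term $\lambda^{m-1}\rho_0$ cancels $-\kappa^{m-1}\delta\rho_1$, again leaving $O(\kappa^3\delta^2)$.
* For $\ell>m$, the difference is $O(\kappa^m\delta+\lambda^m)$.

Each of these is $O(\lambda^s)$, and Lemma 4 completes the proof. ∎
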